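# Learning the Whole Order Schedule: Minimax Regret and Hardness of Market Making with Inventory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker must decide how many shares to offer at every price, and how these amounts respond to her inventory. In the adversarial model of Abernethy and Kale, existing guarantees fix both choices and learn only the spread. We determine the minimax regret when the whole order schedule is learned. Let $R$ be the inventory limit, $\nabla$ the largest price move, and $K$ the number of ticks in that move. Against hard-constraint strategies, the regret over $T$ periods is $R\nabla\min\{\sqrt{KT},K^{1/5}T^{3/5},T^{3/4}\}$ up to one logarithmic factor. The same rate holds against all monotone inventory-dependent strategies. Against soft-constraint strategies, the regret is $\Theta(R\nabla\sqrt{T\ln T})$ however fine the tick is. These bounds allow proportional transaction costs. If learning parity with noise is hard, no polynomial-time market maker has regret $R\nabla\,\mathrm{poly}(K)\,T^{1-c}$ against either class. For a third way of enforcing the limit, the optimal regret is attained in polynomial time.

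## 1 Introduction

A market maker earns the spread by keeping buy and sell orders in the book, and she bears the risk of the position that their execution leaves behind. Stochastic control handles this risk by making the quotes a function of the inventory (Avellaneda and Stoikov 2008; Guéant, Lehalle, and Fernandez-Tapia 2013). The right function depends on a model of the market. A model-free theory should therefore compete with the best such function in hindsight.

Abernethy and Kale (2013) began such a theory, with regret $O(\sqrt{T\ln N})$ against $N$ spreads on an arbitrary price path. Xue, Du, and Xu (2025) added two forms of inventory control. A *hard constraint* cancels the outer orders that could breach a position limit. A *soft constraint* shifts all quotes in proportion to the inventory. Both again give $O(\sqrt{T\ln N})$. In these papers every reference strategy offers one share per price level, and the response to inventory is fixed in advance. Learning the bid and ask distances separately is left open by Xue, Du, and Xu (2025), as are transaction costs.

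We let the benchmark choose every order size, and then also its entire response to inventory. At this level the two forms of inventory control behave very differently. Write $K=\nabla/\delta$, where $\delta$ is the tick size, and
$$\Lambda(K,T)=\min\{\sqrt{KT},\;K^{1/5}T^{3/5},\;T^{3/4}\}.$$
The minimum changes branch at $K=T^{1/3}$ and at $K=T^{3/4}$.

**Theorem 1. (Informal)** *For a market maker whose inventory never leaves $[-R,R]$, the minimax regret and the computational status of each class are as in Table 1 (see Theorems 9, 10 and 12–14).*

| Reference class | Minimax regret divided by $R\nabla$ | Polynomial time |
|---|---|---|
| Hard constraint, any schedule | $\Lambda(K,T)$, up to a factor $O(\ln KT)$ | No, under LPN |
| All monotone strategies | $\Lambda(K,T)$, up to a factor $O(\ln KT)$ | No, under LPN |
| Soft constraint, any schedule | $\Theta(\sqrt{T\ln T})$ | No, under LPN |
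| Target strategies | $\Theta(\min\{T,\sqrt{T\ln K}\})$ | Yes |

Table 1: Summary of results. LPN is the assumption that learning parity with noise is hard.

### 1.1 Contributions

i) We give a deterministic strategy that competes with every monotone inventory rule. This class is infinite-dimensional, and its members need not forget their past. The exponent $3/5$ arises because the error of approximating a schedule can be charged to that schedule's own losses when the price jumps through it.

ii) We prove matching lower bounds. Hard-constraint strategies are as difficult as the whole monotone class, up to a logarithm, and for fine ticks they are polynomially more difficult than soft-constraint strategies.

iii) We construct price paths that no efficient trader can distinguish from a martingale under LPN, but on which a fixed constrained schedule earns a steady profit. We also identify a class with a strict inventory limit that is efficiently learnable.

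### 1.2 Related Literature

The closest papers are those of Abernethy and Kale (2013) and Xue, Du, and Xu (2025). Dworkin, Kearns, and Nevmyvaka (2014) study no-regret trading under inventory restrictions. Another line of work offsets each trade immediately, so that no inventory is carried (Cesa-Bianchi et al. 2025, 2026; Maran and Restelli 2026). Maran, Restelli, and Stradi (2026) impose inventory constraints with i.i.d. valuations and a fixed pair of quotes as the benchmark.

General minimax tools for stateful benchmarks appear in Han, Rakhlin, and Sridharan (2013) and Bhatia and Sridharan (2020). Asgari and Neely (2026) obtain optimal regret for storage control without active capacity saturation. Abbasi-Yadkori et al. (2013) relate adversarial Markov decision processes to learning parities.

We use several known techniques. Chaining for individual sequences is due to Cesa-Bianchi and Lugosi (1999). We use a tree of learners as in Cesa-Bianchi et al. (2017), with path-dependent covers as in Rakhlin, Sridharan, and Tewari (2015). Experts that guess correction times, and lower bounds from blocks of random signs, follow Ben-David, Pál, and Shalev-Shwartz (2009). We treat fees through a martingale inside the spread (Jouini and Kallal 1995). The correlation between parities and thresholds was used by Kalai et al. (2008). Theorem 14 is a single-unit decomposition in the spirit of Muharremoglu and Tsitsiklis (2008).

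## 2 The Model

### 2.1 The Market Trading Framework

We use the framework of Xue, Du, and Xu (2025), with optional fees. Prices are exogenous and shares are divisible. The price starts far enough from any floor or ceiling that neither binds. We measure prices in ticks and shares in multiples of $R$. The inventory limit is then $1$, the price move $x_t$ lies in $\mathbb X=\{-K,\dots,K\}$, and **the amount $R\nabla$ equals $K$**.

Before period $t$ the market maker holds $H_{t-1}$, where $H_0=0$. She chooses an *action* $a_t=(p_t,B_t,S_t)$. A market order moves her position to $p_t\in[-1,1]$. If the price then moves by $x$, her limit orders buy $B_t(x)$ shares and sell $S_t(x)$ shares. The functions $B_t,S_t:\mathbb X\to[0,2]$ are nonincreasing and nondecreasing, respectively, and must satisfy
$$|p_t+B_t(x)-S_t(x)|\le1\quad\text{for all }x.$$
Her new inventory is $H_t=p_t+B_t(x_t)-S_t(x_t)$. The actions form a convex set, on which we use the norm $\|a\|=|p|+\|B\|_\infty+\|S\|_\infty$.

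Limit orders execute at their own prices. Marked at the closing price, they lose the *slippage*
$$\Phi_t=\sum_{k\in\mathbb X,\,k<x_t}S_t(k)+\sum_{k\in\mathbb X,\,k>x_t}B_t(k).$$
Limit orders pay a fee $\kappa\in[0,K/4]$ per share, and market orders pay $\kappa'\in[\kappa,K]$. The gain is
$$\Delta V_t=p_tx_t-\Phi_t-\kappa\big(B_t(x_t)+S_t(x_t)\big)-\kappa'|p_t-H_{t-1}|.\tag{1}$$
Put $V_T=\sum_t\Delta V_t$ and $\Phi=\sum_t\Phi_t$. The original model has $\kappa=\kappa'=0$.

For nonincreasing $U:\mathbb X\to[-1,1]$, let $\langle p,U\rangle=(p,(U-p)_+,(p-U)_+)$. This action starts at $p$ and ends at $U(x)$. It satisfies
$$\|\langle p,U\rangle-\langle p',U'\rangle\|\le3|p-p'|+2\|U-U'\|_\infty.\tag{2}$$

### 2.2 Reference Strategies

As in Abernethy and Kale (2013), a window of size $b\in\{0,\dots,K\}$ starts with its lower end at the initial price and moves as little as possible to contain the price. Its displacement in period $t$ is $y_t=Y_t(x_t)$, where
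$$Y_t(x)=(x-d_t^+)_+-(-x-d_t^-)_+$$
and $d_t^\pm\ge0$ are the distances from the previous price to the two ends. If $b=0$, then $y_t=x_t$.

A *rule* is a map $f:[-1,1]\times\mathbb X\to[-1,1]$ that is nonincreasing in its second argument and has $f(h,0)=h$. The strategy $(b,f)$ plays $\langle H_{t-1},f(H_{t-1},Y_t(\cdot))\rangle$, so $H_t=f(H_{t-1},y_t)$.

**Hard-Constraint Strategies.** The class $\mathcal H$ uses the rules $f(h,y)=\mathrm{clip}_{[-1,1]}(h-G(y))$. The cumulative schedule $G$ is any nondecreasing function with $G(0)=0$. The choice $G(y)=y/R$ gives the hard-constraint strategies of Xue, Du, and Xu (2025).

**Target Strategies.** The class $\mathcal T$ uses $f(h,y)=\min\{h,\vartheta(y)\}$ for $y>0$ and $f(h,y)=\max\{h,\vartheta(y)\}$ for $y<0$. Here $\vartheta$ takes values in $[-1,1]$ and is nonincreasing on each side of zero. As its capacity runs out, such a strategy cancels its innermost orders first.

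**Monotone Strategies.** The class $\mathcal M$ uses all rules with
$$0\le f(h',y)-f(h,y)\le h'-h\qquad(h\le h').\tag{3}$$
Thus a larger inventory never causes more buying or less selling, and never results in a smaller inventory. This class contains $\mathcal H$ and $\mathcal T$. It also contains the rules of Avellaneda–Stoikov type that respect the limit: one lot is quoted on each side of the price, at offsets that decrease arbitrarily with the inventory. (Interpolate linearly between whole lots.)

**Soft-Constraint Strategies.** Let $\gamma$ be the risk-aversion coefficient and set $R=(\nabla+\delta)/\gamma$. The quote shift, in ticks, is then $u_t=(K+1)H_t$. Let $r$ round away from zero to an integer. A member of $\mathcal S$ is given by $G:\mathbb Z\to\mathbb R$ with $G(0)=0$ and $0\le G(y+1)-G(y)\le1$. It plays the action $\langle H_{t-1},U\rangle$ that produces
$$u_t=u_{t-1}-G\big(x_t+r(u_{t-1})\big).\tag{4}$$
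Each level may thus hold any amount up to $\delta/\gamma$ shares. This includes the soft-constraint strategies of Xue, Du, and Xu (2025), who take one share per level and $\gamma\le\delta$. Since $u_t$ lies between $u_{t-1}$ and $u_{t-1}-r(u_{t-1})-x_t$, we have $|H_t|\le1$.

### 2.3 The Regret of Adaptive Strategies

An adaptive strategy $\mathcal A$ knows $K$, $T$ and the fees. It chooses actions from past prices, possibly at random. The minimax regret against a class $\mathcal C$ is
$$reg(\mathcal C)=\inf_{\mathcal A}\ \max_{x_1,\dots,x_T}\Big(\sup_{\pi\in\mathcal C}V_T(\pi)-\mathbb E\,V_T^{\mathcal A}\Big).$$
Throughout, $T\ge2$ and $L=\ln(2KT)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 The Bounds of Inventories and Gains

This section approximates each class by finite sets of strategies. Complete proofs of all statements are in the appendix. Two strategies are *$\rho$-close* on a path if their actions are within distance $\rho$ in every period.

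**Lemma 2.** *The gains of two $\rho$-close strategies differ by at most $5K\rho$ in each period.*

The next inequality shows that reading a rule at a slightly wrong inventory $z$ does not cause errors to accumulate.

**Lemma 3.** *If $|z-\tilde h|\le\varepsilon$ and $0\le\sigma\le3/2$, then*
$$|\tilde h-h-\sigma(z-h)|\le\max\{|\tilde h-h|,3\varepsilon\}.$$

### 3.1 Hard-Constraint and Monotone Strategies

**Why are hard constraints more difficult?** Under a soft constraint, misplacing an order by a few ticks is equivalent to misreading the inventory, and Lemma 3 applies. Under a hard constraint, nothing restores the inventory until it reaches a limit. Repeated moves to one price level therefore amplify any error in the order at that level. However, a schedule with many relevant levels pays slippage on those moves. The next lemma quantifies this trade-off.

For nondecreasing $g:\{0,\dots,K\}\to[0,2]$ with $g(0)=0$, put $\phi(y)=\sum_{k<y}g(k)$. A *$(\lambda,\tau)$-dictionary* is a finite family $\mathcal F$ of nondecreasing functions vanishing at $0$ that contains, for every such $g$, a function $\hat g$ with
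$$0\le\hat g-g\le\lambda\phi+\tau.$$

**Lemma 4.** *There exist:*

*(a) a $(0,1/T)$-dictionary with $\ln|\mathcal F|\le CKL$;*

*(b) a $(0,T^{-1/2})$-dictionary with $\ln|\mathcal F|\le C\sqrt T L$;*

*(c) for each integer $1\le n\le3KT$, an $(n^{-2},2/T)$-dictionary with $\ln|\mathcal F|\le CnL^2$.*

**Lemma 5.** *Let $\mathcal F$ be a $(\lambda,\tau)$-dictionary with $\lambda K\le1/2$. Let $E\ge1$ and $1/(2\sqrt T)\le\varepsilon\le1$. There is a set $\mathcal E$ of strategies with*
$$\ln|\mathcal E|\le C(\ln|\mathcal F|+EL)/\varepsilon$$
*and the following property. For each $\pi\in\mathcal M$ and each path with $\lambda\Phi(\pi)+\tau T\le E$, some member has $|p_t-H_{t-1}(\pi)|\le4\varepsilon$ for all $t$. If $\lambda=0$ and $\tau\le2\varepsilon$, this member is $24\varepsilon$-close to $\pi$.*

### 3.2 Soft-Constraint Strategies

**Lemma 6.** *Let $1/(2\sqrt T)\le\varepsilon\le1$. There is a set $\mathcal E$ such that each $\pi\in\mathcal S$ is $35\varepsilon$-close to some member on all paths, and*
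$$\ln|\mathcal E|\le\begin{cases}C\varepsilon^{-1}\ln T&\text{if }\varepsilon\ge1/(K+1),\\ CK^2\ln T&\text{otherwise.}\end{cases}$$

## 4 The Regret Bounds of Adaptive Strategies

### 4.1 The Adaptive Strategies

The basic step is essentially the multiplicative weights strategy of Abernethy and Kale (2013). Given $N$ strategies, $\mathrm{MW}(\rho)$ plays $\sum_iw_t^ia_t^i$, where the weights sum to one and
$$w_t^i\propto e^{\eta V_{t-1}^i},\qquad\eta=\frac{\sqrt{(\ln N)/T}}{5K\rho}.$$

**Lemma 7.** *If the $N$ strategies are pairwise $\rho$-close, the regret of $\mathrm{MW}(\rho)$ to each is at most $7K\rho\sqrt{T\ln N}$, fees included.*

Put $J=\lceil\log_2\sqrt T\rceil$ and $\rho_j=35\cdot2^{-j}$.

> **Algorithm 1: The adaptive strategy**
>
> **Input:** Finite sets of strategies $\mathcal E_1,\dots,\mathcal E_J$.
>
> 1. Form the tree whose nodes at depth $j$ are the tuples $(e_1,\dots,e_j)\in\mathcal E_1\times\dots\times\mathcal E_j$.
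> 2. In each period, give the root the *base action* $0$. The base action of $(e_1,\dots,e_j)$ is the action of $e_j$ if this is within $3\rho_j$ of the parent's base action. Otherwise it is the parent's base action.
> 3. The strategy of a leaf plays its base action. The strategy of a node at depth $j-1$ is $\mathrm{MW}(12\rho_j)$ applied to the strategies of its children.
> 4. Simulate all these strategies and trade according to the root.

By convexity, the algorithm respects the inventory limit.

**Lemma 8.** *Suppose that on a given path, for each $j$, the strategy $\pi$ is $\rho_j$-close to a member of $\mathcal E_j$. Then Algorithm 1 satisfies*
$$V_T(\pi)-V_T^{\mathcal A}\le CK\sqrt T\Big(1+\sum_{j=1}^J2^{-j}\sqrt{\ln|\mathcal E_j|}\Big).$$

### 4.2 The Regret Bounds

**Theorem 9.** *For all permitted fees,*
$$reg(\mathcal H)\le reg(\mathcal M)\le CR\nabla\sqrt L\,\min\{\sqrt{KT},T^{3/4}\}.$$
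*If $\kappa'=\kappa$, and in particular without fees, then $reg(\mathcal M)\le CR\nabla L\,\Lambda(K,T)$.*

**Theorem 10.** *For all permitted fees and all $K$, $reg(\mathcal S)\le CR\nabla\sqrt{T\ln T}$.*

All these bounds are attained deterministically. Only the middle branch of $\Lambda$ needs equal fees. On that branch the algorithm follows the reference inventory with market orders and so avoids the slippage. The other bounds hold even if a market order costs $\nabla$ per share.

## 5 The Lower Bounds

A lower bound must steer the reference strategies without offering the learner a predictable price move. Let $K\ge4$ and $m=\lfloor K/4\rfloor$. Call $\pm m$ the *small* moves, and call $x$ *large* if $|x|\ge K/2$. A *word* is a finite sequence of large moves.

A family $(\pi_s)_{s\in\{\pm1\}^n}$ of strategies without market orders is *$(\alpha,W,\bar\Phi)$-shattered* if there are words $w_j=w_j(s_1,\dots,s_{j-1})$, of total length at most $W$, with the following property. On the path $w_1\cdots w_n$, with small moves inserted anywhere:

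- $\pi_s$ sells only on large rises and buys only on large falls;
- its inventory after $w_j$ satisfies $s_jH\ge\alpha$;
- its total slippage is at most $\bar\Phi$.

**Lemma 11.** *If $\mathcal C$ contains such a family and $n\le W\le T/32$, then*
$$reg(\mathcal C)\ge\alpha K\sqrt{nT}/40-\bar\Phi-K/2.$$

**Theorem 12.** *There is an absolute constant $T_0$ such that, for $K\ge4$, $T\ge T_0$ and all permitted fees:*

*(a) $reg(\mathcal H)\ge cR\nabla\Lambda(K,T)$;*

*(b) $reg(\mathcal S)\ge cR\nabla\sqrt{T\ln T}$;*

*(c) $reg(\mathcal H\cap\mathcal T)\ge cR\nabla\min\{T,\sqrt{T\ln K}\}$;*

*(d) against all rules, without condition (3), the minimax regret is at least $cR\nabla T$.*

By (c), hard constraints admit no sublinear bound that is uniform in the tick size, in contrast with Theorem 10. By (d), Theorem 9 needs some restriction such as (3).

## 6 Computational Complexity

Algorithm 1 does not run in polynomial time. Under a standard assumption (Blum et al. 1993), no efficient algorithm comes close to its guarantee.

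**The LPN Assumption.** Draw a uniform secret $s\in\{0,1\}^k$. A sample is $(\mathbf a,\chi)$, where $\mathbf a\in\{0,1\}^k$ is uniform and $\chi$ is $(-1)^{\langle\mathbf a,s\rangle}$, flipped independently with probability $1/4$. The assumption is that no randomized polynomial-time algorithm distinguishes polynomially many samples from uniform pairs with inverse-polynomial advantage.

**Theorem 13.** *Assume LPN, and let the fees be zero. Fix $\mathcal C\in\{\mathcal H,\mathcal S\}$ and constants $C_1,c_1>0$. No randomized strategy running in time $\mathrm{poly}(K,T)$ has expected regret at most $R\nabla K^{C_1}T^{1-c_1}$ against $\mathcal C$ for all $K\ge4$, all $T$ and all paths.*

The theorem covers every admissible strategy, including those that do not mix reference strategies. The obstacle disappears when the innermost orders are cancelled first.

**Theorem 14.** *For all permitted fees, a deterministic strategy using $O(K^3)$ operations per period has regret at most $CR\nabla\min\{T,\sqrt{T\ln(2K)}\}$ against $\mathcal T$.*

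## 7 Conclusions

A model-free market maker can compete with every monotone response to inventory while respecting the same position limit. Once order sizes are learned, the way the limit is enforced determines both the regret exponent and the computational cost.

Three questions remain. The bounds for $\mathcal H$ and $\mathcal M$ differ by a logarithm. The exponent for $T^{1/3}<K<T^{3/4}$ is not determined when market orders cost more than limit orders. Finally, our lower bounds use a wide price range, and a narrow range may permit smaller regret.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 2.** The first three terms of (1) are linear in the action, and their sum is $3K$-Lipschitz. Both $p_t$ and $H_{t-1}$ differ by at most $\rho$, so the last term differs by at most $2K\rho$. □

**Proof of Lemma 3.** Let $M$ be the stated maximum. The left side equals
$$|(1-\sigma)(\tilde h-h)+\sigma(\tilde h-z)|\le(|1-\sigma|+\sigma/3)M\le M.\qquad\square$$

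**Proof of Lemma 4.** For (a) and (b), round $g$ up to multiples of $\tau$. In (a), each of the $K$ values has at most $2T+1$ possibilities. In (b), there are at most $2\sqrt T+1$ positive levels. The function is determined by the first point, if any, at which it reaches each level.

For (c), put $\Psi=\phi+1/T$ and $y_1=1$. Let $y_{j+1}$ be the first $y>y_j$, if any, with
$$g(y)>g(y_j)+\Psi(y_j)/n^2.$$
From $y_j$ until just before the next breakpoint, let $\hat g$ be the right side rounded up to a multiple of $1/T$. Set $\hat g(0)=0$. Since $g$ and $\Psi$ are nondecreasing, so is $\hat g$, and $0\le\hat g-g\le\phi/n^2+2/T$.

To count the breakpoints, note that $\Psi(y_{j+1})\ge\Psi(y_j)+g(y_j)$. Hence
$$\Psi(y_{j+1})+ng(y_{j+1})\ge(1+1/n)\big(\Psi(y_j)+ng(y_j)\big).$$
The quantity $\Psi+ng$ lies in $[1/T,\,2K+1+2n]$, so there are $O(nL)$ breakpoints. Each has $O(K^2T)$ possible pairs of location and value. □

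**Proof of Lemma 5.** Let $Z\subset[-1,1]$ be an $\varepsilon$-net with at most $3/\varepsilon$ points. A member of $\mathcal E$ is specified by:

- a window size $b$;
- for each $z\in Z$, two members of $\mathcal F$, which give $\hat g(z,y)$ and $-\hat g(z,-y)$ for $y\ge0$;
- at most $E/\varepsilon$ *resets*, each consisting of a period and a point of $Z$.

There are at most $(K+1)|\mathcal F|^{6/\varepsilon}(1+3T/\varepsilon)^{E/\varepsilon}$ choices.

The member keeps a state $\tilde h$, initially $0$. With $z\in Z$ nearest to $\tilde h$, it plays
$$\big\langle\tilde h,\ \mathrm{clip}_{[-1,1]}\big(\tilde h-\hat g(z,Y_t(\cdot))\big)\big\rangle.$$
Its next state is the resulting inventory, unless a reset prescribes another point. A reset is carried out by the next market order.

Given $\pi=(b,f)$, write $g(h,y)=h-f(h,y)$ and $\phi(h,y)=\sum_{k=0}^{|y|-1}|g(h,k\operatorname{sgn}y)|$. Then $\Phi_t(\pi)=\phi(H_{t-1},y_t)$. Use the same $b$, and approximate $|g(z,\cdot)|$ on each side of zero by the dictionary.

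Consider $y>0$ and any $h$. By (3), $g(z,y)-g(h,y)=\sigma_0(z-h)$ with $\sigma_0\in[0,1]$. Also by (3), $\phi(z,y)\le\phi(h,y)+K(z-h)_+$. Therefore
$$0\le\hat g(z,y)-g(z,y)\le\lambda\phi(h,y)+\tau+\tfrac12(z-h)_+.$$
It follows that
$$\hat g(z,y)-g(h,y)=\sigma(z-h)+e,\qquad0\le\sigma\le\tfrac32,\quad|e|\le\lambda\phi(h,y)+\tau.$$
The case $y<0$ is symmetric, and $y=0$ is trivial. Clipping cannot increase the distance to $f(h,y)$, so Lemma 3 gives, for every $y$,
$$\big|\mathrm{clip}_{[-1,1]}(\tilde h-\hat g(z,y))-f(h,y)\big|\le\max\{|\tilde h-h|,3\varepsilon\}+\lambda\phi(h,y)+\tau.\tag{5}$$

On the given path, reset to the net point nearest $H_t(\pi)$ whenever the distance exceeds $4\varepsilon$. The quantity $\max\{|\tilde h-H_t(\pi)|,3\varepsilon\}$ equals $3\varepsilon$ initially and after each reset. By (5), it grows by at most $\lambda\Phi_t(\pi)+\tau$ in period $t$. Thus at most $E/\varepsilon$ resets occur, and the resulting strategy belongs to $\mathcal E$.

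If $\lambda=0$ and $\tau\le2\varepsilon$, then (2) and (5) bound the distance between actions by $12\varepsilon+2(4\varepsilon+\tau)\le24\varepsilon$. □

**Proof of Lemma 6.** Only arguments of $G$ in $I=[-2K-1,2K+1]$ occur.

First suppose that $w=\varepsilon(K+1)\ge1$. Interpolate $G$ linearly. On $Z=w\mathbb Z\cap I$, let $\hat G$ be $G$ rounded down to a multiple of $w/T$. This function is nondecreasing and vanishes at $0$. Counting its increments gives at most $(T+2)^{4/\varepsilon}$ possibilities.

The approximating strategy replaces (4) by
$$\tilde u\mapsto\mathrm{clip}_{[-K-1,K+1]}(\tilde u-\hat G(z)),$$
where $z\in Z$ is nearest to $x+\tilde u$, with ties broken downward. The new value is nonincreasing in $x$, so it defines an action.

Put $y=x+r(u)$ and $z'=z-y+u$. Then $|z'-\tilde u|\le w+1\le2w$, and $G(z)-G(y)=\sigma(z'-u)$ for some $\sigma\in[0,1]$. By Lemma 3, the new distance is at most $\max\{|\tilde u-u|,6w\}+w/T$. The distance therefore stays at most $7w$ for $T$ periods on every path. Now (2) gives $35\varepsilon$-closeness.

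Next suppose that $\varepsilon<1/(K+1)$, so that $K<2\sqrt T$. Regard $G$ as a vector in $\mathbb R^D$, where $D=4K+2$. Call two schedules equivalent if they give the same sign, in $\{-,0,+\}$, to each affine function
$$\langle\nu,G\rangle-j/T,\qquad\nu\in\{0,\dots,T\}^D,\quad j\in\mathbb Z,\quad|j|\le(K+1)T.$$
Any $N$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom Ni\le(2N+1)^D$ sign vectors. So there are $\exp(O(K^2\ln T))$ classes. Put one strategy from each class in $\mathcal E$.

Suppose two equivalent schedules have used the same arguments in (4) through period $t$. Then $u_t=-\langle\nu,G\rangle$ and $\tilde u_t=-\langle\nu,\tilde G\rangle$ for a common count vector $\nu$. These numbers compare in the same way with every multiple of $1/T$ in their range. Hence they differ by at most $1/T$ and have the same rounding, so the next arguments also agree. Induction and (2) give closeness $5/T\le35\varepsilon$. □

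### B Proofs for Section 4

**Proof of Lemma 7.** The case $N=1$ is trivial. By Lemma 2, the gains in each period lie in an interval of length $\Gamma=5K\rho$. The exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives
$$\max_iV_T^i-\sum_t\sum_iw_t^i\Delta V_t^i\le\frac{\ln N}\eta+\frac{\eta\Gamma^2T}8.$$
All terms of (1) except the market-order fee are linear in the action. For that fee, with $w_0=w_1$,
$$|p_t-H_{t-1}|\le\sum_iw_t^i|p_t^i-H_{t-1}^i|+\Big|\sum_i(w_t^i-w_{t-1}^i)H_{t-1}^i\Big|.$$
Since $w_t^i\ge e^{-\eta\Gamma}w_{t-1}^i$, consecutive weight vectors have total variation distance at most $\eta\Gamma$. The inventories lie in an interval of length $\rho$, so the last term is at most $\eta\Gamma\rho$. Add $K\eta\Gamma\rho T$ to the bound and substitute $\eta$. □

**Proof of Lemma 8.** Consider a node at depth $j-1$. Every leaf below it plays within $\sum_{i\ge j}3\rho_i\le6\rho_j$ of its base action. Its children play convex combinations of these actions, so they are pairwise $12\rho_j$-close. Lemma 7 therefore applies at every node.

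Choose $e_j\in\mathcal E_j$ that is $\rho_j$-close to $\pi$ on the path. The zero strategy is $\rho_0$-close to $\pi$, and $\rho_{j-1}+\rho_j=3\rho_j$. By induction, the base action of $(e_1,\dots,e_j)$ is always the action of $e_j$. Summing Lemma 7 along this branch and applying Lemma 2 at the leaf bounds the regret by
$$84K\sum_j\rho_j\sqrt{T\ln|\mathcal E_j|}+5K\rho_JT.$$
Finally, $\rho_J\le35/\sqrt T$. □

**Proof of Theorem 9.** Apply Lemma 5 with $\varepsilon=2^{-j}$ for $j\le J$. Since $\sum_j2^{-j/2}$ converges, the bound in Lemma 8 becomes
$$CK\sqrt{T(\ln|\mathcal F|+EL)}.\tag{6}$$
Dictionary (a) with $E=1$ and dictionary (b) with $E=\sqrt T$ prove the first claim.

It remains to obtain the middle branch when $\kappa'=\kappa$. We may assume $K\le T$, since otherwise the third branch is smaller. Use dictionary (c) with $n=\lceil2K^{2/5}T^{1/5}\rceil$. Then $K/n^2\le1/2$.

For a strategy $\pi$ with actions $(p_t,B_t,S_t)$, let $\pi^\flat$ play $(p_t,0,0)$. If $\pi\in\mathcal M$, then $\pi^\flat$ has the same starting positions, no slippage and no larger total volume. Hence
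$$V_T(\pi^\flat)\ge V_T(\pi)+\Phi,\qquad\text{where }\Phi=\Phi(\pi)\le2KT.$$
Replace every strategy $e$ from Lemma 5 by $e^\flat$. If $E\ge\Phi/n^2+2$, one of these is $4\varepsilon$-close to $\pi^\flat$. So (6) bounds the regret to $\pi^\flat$.

Run Algorithm 1 for each $E=2,4,\dots,2^{\lceil\log_2(T+2)\rceil}$, and combine the runs by $\mathrm{MW}(2)$. This costs at most $CK\sqrt{TL}$. One run has $E$ between $\Phi/n^2+2$ and twice that number. Therefore
$$V_T(\pi)-V_T^{\mathcal A}\le CKL\sqrt{nT}+\frac{CK}n\sqrt{TL\Phi}-\Phi\le CKL\sqrt{nT}+\frac{C^2K^2TL}{4n^2}.$$
Both terms are $O(KL\cdot K^{1/5}T^{3/5})$. □

**Proof of Theorem 10.** Combine Lemmas 6 and 8. The sum in Lemma 8 is at most
$$C\sqrt{\ln T}\Big(\sum_j2^{-j/2}+K\sum_{j:\,2^{-j}<1/(K+1)}2^{-j}\Big)\le C\sqrt{\ln T}.\qquad\square$$

### C Proofs for Section 5

**Proof of Lemma 11.** *The price process.* Let $\xi_t$ be the sign of the latest large move, and $0$ before the first one. Put $\Delta F_t=x_t-\kappa(\xi_t-\xi_{t-1})$.

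To *play* a large move $x$, let $D=|x|-\kappa(1-\xi_{t-1}\operatorname{sgn}x)$, which lies in $[0,K]$. Move by $x$ with probability $m/(m+D)$. Otherwise move by $-m\operatorname{sgn}x$ and try again. In each attempt, $\Delta F_t$ has conditional mean zero. Since $m\ge K/7$, each attempt succeeds with probability at least $1/8$.

For $j=1,\dots,n$, play the word $w_j$ and then a *test* of $\ell=\lfloor T/(2n)\rfloor$ independent uniform small moves. Let $X_j$ be the sum of the test and $s_j$ its sign, with $s_j=1$ in a tie. All test moves are drawn in advance, so $s$ is always defined. Stop at time $T$. Freeze the price after the last test, or as soon as a test does not fit in the remaining time. Then $F$ is a martingale with respect to the observed prices.

*The learner.* For any strategy, set $p_{T+1}=H_T$. Summation by parts gives
$$\sum_tp_tx_t=\sum_tp_t\Delta F_t+\kappa\sum_t\xi_t(p_t-p_{t+1})+\kappa\xi_TH_T.\tag{7}$$
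The fees are at least $\kappa\sum_t|p_{t+1}-p_t|$. Thus $\mathbb EV_T^{\mathcal A}\le\kappa$.

*The benchmark.* The fees of $\pi_s$ equal the middle term of (7), so
$$V_T(\pi_s)\ge\sum_tH_{t-1}\Delta F_t-\bar\Phi-\kappa.$$
Condition on all test moves. This fixes $s$ and the words, and the attempts still contribute mean zero to the sum. Each test that is run contributes at least $\alpha|X_j|$.

Completing all words takes at most $8W\le T/4$ attempts in conditional expectation. By Markov's inequality, all tests are run with conditional probability at least $1/2$. Khintchine's inequality gives $\mathbb E|X_j|\ge m\sqrt{\ell/2}$, and $\ell\ge T/(4n)$. Hence
$$\mathbb EV_T(\pi_s)\ge\alpha K\sqrt{nT}/40-\bar\Phi-\kappa.$$
Since $2\kappa\le K/2$, some path has the stated regret. □

**Proof of Theorem 12.** All rules below use $b=0$.

*(a)* Let $n\le K/2$, $\theta=1/(4n)$ and $y_j=K-n+j$. Define $\pi_s\in\mathcal H$ by $G(y)=0$ for $|y|\le K-n$ and
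$$G(y_j)=(2j-s_j)\theta,\qquad G(-y_j)=-2j\theta\qquad(1\le j\le n).$$
This $G$ is nondecreasing. The pair of moves $(y_j,-y_j)$ maps $h$ to
$$\min\big\{1,\max\{h+s_j\theta,\,-1+2j\theta\}\big\}.$$
Let $w_j$ consist of $8n$ such pairs. Afterwards $H=1$ if $s_j=1$, and $H\le-1/2$ if $s_j=-1$. Each large move has slippage at most $(n-1)/2$. The family is therefore $(1/2,\,16n^2,\,8n^2(n-1))$-shattered.

Put $n^*=\min\{K,K^{2/5}T^{1/5},\sqrt T\}$, so that $\Lambda=\sqrt{n^*T}$. Choose $n=\max\{1,\lfloor n^*/32\rfloor\}\ge n^*/64$. Then $16n^2\le T/32$ for large $T$. The slippage is zero if $n=1$, and otherwise it is at most
$$8n^3\le8\cdot32^{-5/2}K\sqrt{nT}\le K\sqrt{nT}/700.$$
Apply Lemma 11.

*(b)* Let $n=\lfloor\log_{256}T\rfloor$ and
$$A_j=\frac18-\frac14\sum_{i\le j}s_i4^{-i}\in\Big[\frac1{24},\frac5{24}\Big].$$
The schedule of $\pi_s$ sells $A_n$ at each of the levels $2m+1,\dots,3m$ and buys $1/12$ at each of their negatives, in the units of (4). Put $v=u/m$. While $|v|\le1$, we have $|r(u)|\le m$. Small moves then cause no trade, a rise of $4m$ lowers $v$ by $A_n$, and a fall of $4m$ raises $v$ by $1/12$. The moves $\pm4m$ are large.

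Let $N$ and $M$ count these rises and falls from the start. During word $j$, define
$$\bar v=M/12-NA_{j-1},$$
which depends only on $s_1,\dots,s_{j-1}$. Build $w_j$ by repeating the following step. If $\bar v<0$, append a fall. Otherwise, append a rise if $N<4^j$, and stop if $N=4^j$.

We claim that $|\bar v|\le1/3$ throughout, and that each word ends with $\bar v\in[0,1/12)$. Within a word, once $\bar v<1/12$ this remains true, and a rise never takes $\bar v$ below $-5/24$. This proves the claim for the first word, which starts at $0$. A later word $w_j$ starts at the previous final value plus $s_{j-1}/4$, which lies in $[-1/4,1/3)$. It contains at least $12$ rises, each lowering $\bar v$ by at least $1/24$, and no fall occurs while $\bar v\ge0$. So $\bar v$ drops below $1/12$, and the claim follows by induction.

During word $j$,
$$v-\bar v=\frac N4\sum_{i=j}^ns_i4^{-i}.$$
This is at most $1/3$ in absolute value, so $|v|\le2/3$ is maintained. At the end of the word, $s_j(v-\bar v)\ge1/6$. Hence $s_jv\ge1/12$ and $s_jH\ge m/(12(K+1))\ge1/96$.

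At the end of the last word, $M\le1+5N/2$. So the total length is at most $4^{n+1}\le4T^{1/4}$, and the slippage is $O(KT^{1/4})$. Apply Lemma 11.

*(c)* Let $n=\min\{\lfloor\log_2(K/2)\rfloor,\lfloor T/64\rfloor\}$. For $y^*\in\{K-2^n+1,\dots,K\}$, consider the strategy that buys up to inventory $1$ on the move $-K$, sells down to $-1$ on moves $x\ge y^*$, and otherwise does not trade. It lies in $\mathcal H\cap\mathcal T$.

Determine $y^*$ by bisection. Let $w_j=(-K,z_j)$, where $z_j$ is the largest element of the lower half of the current candidate interval. Keep that half if $s_j=-1$, and the other half otherwise. Then $H=s_j$ after $w_j$, and the total slippage is at most $\sum_j2\cdot2^{n-j}\le K$. Apply Lemma 11.

*(d)* Let $n=\lfloor T/64\rfloor$, $h_0=0$, $h_j=s_j(1/2+j/(4n))$ and $l_j=-1+j/(8n)$. These numbers are distinct, and every $l_j$ is below every $h_i$. Set $f(h_{j-1},K)=l_j$ and $f(l_j,-K)=h_j$, with $f(h,y)=h$ elsewhere. With $w_j=(K,-K)$, this family is $(1/2,2n,0)$-shattered. Apply Lemma 11. □

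### D Proofs for Section 6

**Proof of Theorem 13.** Let $k$ be large, and put $n=2k+2$, $K=8n$ and $\theta=1/(4n)$. Except with negligible probability, the secret $s$ has weight $w\ge4$. Fix such a secret, and choose an even $q$ with $|q-w/2|\le1$.

*A correlation.* Let $N=\langle\mathbf a,s\rangle$, computed over the integers. Applying the identity $\sum_{i\le l}(-1)^i\binom wi=(-1)^l\binom{w-1}l$ twice gives
$$\mathbb E\big[\chi\min\{N-q,0\}\big]=\frac12\,2^{-w}\binom{w-2}{q-1}\ge\frac c{\sqrt k}.\tag{8}$$
Also $\mathbb E\chi=0$.

*The schedule.* Define $d\in\{-1,0,1\}^n$ as follows. Its first $k$ coordinates are $s$. Its next $k$ coordinates are $k-q$ ones and $q$ zeros. Finally, $d_{n-1}=1$ and $d_n=-1$. Put $y_j=4n+3j$ and set
$$G(y)=(2j-d_j)\theta,\qquad G(-y)=-2j\theta\qquad\text{for }|y-y_j|\le1.$$
Let $G=0$ on $[-4n-1,4n]$, let $G(4n+1)=\theta/k$, and extend $G$ by constants at both ends. Its increments lie in $[0,1]$. So it defines a member of $\mathcal S$ and, with $b=0$, a member of $\mathcal H$.

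*The words.* Let $O_j=(y_j,-y_j)$. Let $Z$ be the empty word for $\mathcal H$, and $4nk$ copies of the move $4n$ for $\mathcal S$. Encode $\mathbf a$ by
$$O_{n-1}^{4n}\;Z\;O_n^k\;\prod_{i:\,\mathbf a_i=1}O_i\;\prod_{i=k+1}^{2k}O_i\;Z.$$
This word does not depend on $s$. It has length $O(k^2)$ and causes slippage $O(k^3)$.

For $\mathcal H$, write $H=1+\theta v$. When $H\ge0$, the pair $O_j$ maps $v$ to $\min\{v+d_j,0\}$. The word brings $v$ first to $0$, then to $-k$, and finally to $\min\{N-q,0\}$. The condition $H\ge0$ holds before every pair.

For $\mathcal S$, write $u=\theta v$. While $|v|\le4n$, we have $r(u)\in\{-1,0,1\}$, so $O_j$ adds $d_j$ to $v$. The move $4n$ lowers $v$ by $1/k$ if $v>0$ and otherwise does nothing. Thus $Z$ replaces $v$ by a value in $(\min\{v,0\}-1/k,\ \min\{v,0\}]$. Starting from $v\in[-k-1,0]$, the word keeps $v$ in $[-k-2n-2,\,4n]\subset[-4n,4n]$. It ends in $[-k-1,0]$, within $2/k$ of $\min\{N-q,0\}$.

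In both cases small moves cause no trade. By (8), the inventory after the word satisfies
$$\mathbb E[\chi H]\ge\frac\theta{K+1}\Big(\frac c{\sqrt k}-\frac2k\Big)\ge k^{-3}.\tag{9}$$

*The reduction.* Take $Q$ input pairs, and put $\ell=2k^{12}+1$ and $T=2Q\ell$. For each pair $(\mathbf a,\chi)$, play its word by the random attempts in the proof of Lemma 11. Then play a test: draw $\ell$ independent uniform small moves, and negate them all if necessary so that their sum has sign $\chi$. Stop at time $T$, and freeze the price if the construction finishes earlier. Run the supposed learner on this path.

If the pairs are uniform, each test is an ordinary symmetric random walk independent of the past. The price is a martingale, so $\mathbb EV_T^{\mathcal A}\le0$.

Now suppose the pairs are LPN samples. The attempts contribute mean zero to the reference strategy's gain, apart from slippage. The absolute value of a test's sum is independent of $(\chi,H)$. Before truncation at $T$, (9) therefore shows that each test has expected gain at least
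$$m\sqrt{\ell/2}\,k^{-3}\ge4k^4.$$
There are $Q\ell$ periods available for attempts, and only $O(Qk^2)$ successes are needed. By a Chernoff bound, truncation occurs with probability at most $e^{-T/128}$. It changes the test gains by at most $KT$. So the reference strategy earns at least $2Qk^4$ in expectation.

Choose $Q$ to be a large enough power of $k$ that $K^{C_1+1}T^{1-c_1}\le Qk^4$. The regret guarantee then gives $\mathbb EV_T^{\mathcal A}\ge Qk^4$.

Always $|V_T^{\mathcal A}|\le5KT$. Accept with probability $1/2+V_T^{\mathcal A}/(10KT)$. Up to negligible errors from sampling and from secrets of small weight, the advantage is at least $k^4/(20K\ell)$. The procedure runs in polynomial time, which contradicts LPN. □

**Proof of Theorem 14.** For $z\in(-1,1)$, let $h^z=1$ if $h>z$ and $h^z=-1$ otherwise. Then $h=\frac12\int_{-1}^1h^z\,dz$, and the map $h\mapsto h^z$ commutes with minima and maxima.

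Let $H_t$ be the inventory of a target strategy $(b,\vartheta)$. Then $H_t^z$ follows the target rule $(b,\vartheta^z)$ from the initial position $H_0^z\in\{\pm1\}$. The function $\vartheta^z$ is determined by one threshold on each side of zero. Over all target strategies and all $z$, at most $2(K+1)^3$ such strategies arise.

For a fixed $b$ and a given move, these strategies never trade in opposite directions. So the action of $(b,\vartheta)$ is the average of their actions over $z$. By (1), its gain exceeds their average gain only by the fee $\kappa'\le K$ that they pay for the initial position.

Any two actions are within distance $6$. By Lemma 7, applying $\mathrm{MW}(6)$ to these strategies gives regret at most
$$42K\sqrt{T\ln(2(K+1)^3)}+K.$$
Each has at most one live limit order, so a period takes $O(K^3)$ operations. If this bound exceeds $KT$, do not trade, since no reference strategy earns more than $KT$. □
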